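\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V_\delta}
\newcommand{\Reg}{\mathcal R_\delta}
\newcommand{\mA}{\mathcal A}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\alb}{\underline\alpha}

\title{Minimax Regret for Doubly Robust\\ Distributionally Robust Off-Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

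\begin{abstract}
Distributionally robust off-policy learning (DROPL) uses logged data to find a policy that performs well throughout a KL ball of radius $\delta$ around the training environment. Kallus, Mao, Wang and Zhou (2022) gave a doubly robust learner with $O(N^{-1/2})$ regret. Their guarantee needs a lower bound $\omega$ on the reward density or mass function, a lower bound on the optimal dual variable, and a continuum of regressions, and it diverges as $\delta\to0$. We propose Smoothed Doubly Robust DROPL (SDR$^2$OPL), which needs none of the three and whose guarantee stays bounded as $\delta\to0$. For finite policy classes we prove a lower bound that matches it, up to universal constants, jointly in the sample size, radius, overlap, class size and $\omega$, including $\omega=0$. With discrete rewards and overlap $\eta$, the leading term of the minimax regret is
\[
\Big(1+\frac{\delta}{\sqrt\omega\,\log^2(e+\delta/\omega)}\Big)\sqrt{\frac{\log|\Pi|}{\eta N}} .
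\]
The coefficient of the product of nuisance errors is also optimal when that product is small. The upper bound extends to all classes of finite pseudo-dimension.
\end{abstract}

\section{Introduction}

A policy learned from logged decisions is often deployed on a population that differs from the one in the log. Si et al.\ \cite{si} model this by scoring each policy by its worst mean reward over a KL ball of radius $\delta$. They prove $O(N^{-1/2})$ regret when the logging propensities are known. Kallus et al.\ \cite{kmwz} reach the same order with estimated propensities, using a doubly robust (DR) objective.

The order in $N$ says little about what robustness costs. At constant confidence and with a fixed number of folds, the regret theorem of \cite{kmwz} gives, for sufficiently large $N$, a constant times
\begin{equation}\label{eq:old}
\frac{\kappa+1/(\delta\alb^2)}{\delta\,\underline W\,\eta\sqrt N}
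+\frac{\mathrm{Rate}_{\pi_0}\cdot\mathrm{Rate}_f}{\delta\,\underline W\,\eta^2}.
\end{equation}
Here $\kappa$ is the Hamming entropy integral of the policy class, $\eta$ is the overlap, and $\alb$ is an assumed lower bound on the optimal dual variable of every policy. The reward mass function or density is assumed to be at least $\omega>0$. The constant $\underline W$ is $\omega$ for discrete rewards and $\omega\min(\alb,1)/2$ for continuous ones. Finally, $\mathrm{Rate}_f$ is a uniform error over a continuum of regressions. It has not been known which of these dependencies belong to the problem and which to the analysis.

We answer this question by determining the minimax regret (Table~\ref{tab}). The results are as follows.
\begin{enumerate}
\item We propose SDR$^2$OPL, which adds a small artificial mass at the worst reward to the DR objective. It uses $\lceil\sqrt N\rceil$ black-box regressions and is solved exactly by as many calls to a non-robust policy optimizer (Section~\ref{sec:alg}).
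\item We bound its regret, and its evaluation error uniformly over policies, with no condition on the dual variable and with $\omega=0$ allowed (Theorem~\ref{thm:upper}).
\item We prove a lower bound (Theorem~\ref{thm:lower}). For finite classes it matches the upper bound, including logarithmic factors, when the propensities are known or the product of nuisance errors is small (Corollary~\ref{cor:minimax}).
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\toprule
& Discrete rewards & Continuous rewards & $\omega=0$\\
\midrule
\cite{si}, known $\pi_0$ & $\frac{\kappa}{\omega\eta\sqrt N}$ & $\frac{\kappa}{\omega\eta\sqrt N}$ & no bound\\
\cite{kmwz} & $\frac{\kappa+1/(\delta\alb^2)}{\delta\omega\eta\sqrt N}$ & $\frac{\kappa+1/(\delta\alb^2)}{\delta\omega\min(\alb,1)\eta\sqrt N}$ & no bound\\
Here, upper and lower & $\big(1+\frac{\delta}{\sqrt\omega L^2}\big)\sqrt\eps$ & $\big(1+\frac{\delta}{\sqrt\omega L^{3/2}}\big)\sqrt\eps$ & $\sqrt\eps+\frac{\delta}{\log(1/\eps)}$\\
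\bottomrule
\end{tabular}
\caption{Regret for finite classes and large $N$, without nuisance terms. Here $\eps=\log|\Pi|/(\eta N)$ and $L=\log(e+\delta/\omega)$. For the worst class, $\kappa\asymp\sqrt{\log|\Pi|}$. The lower bounds require $\max(\omega,\eps)\le e^{-2\delta}/12$ and $\eta\le1/5$.}\label{tab}
\end{table}

\subsection{Related Literature}

The formulation is that of \cite{si}, and the cross-fitted DR estimate of the dual objective is that of \cite{kmwz}, which builds on \cite{dudik,dml,aw}. The bound of \cite{si} is already free of $\delta$ and $\alb$. Their lower bound shows optimality in $N$, the class complexity and the reward scale, and leaves open the dependence on $\omega$, $\eta$ and $\delta$. Later work on robust policy learning treats other shifts: concept drift \cite{drift}, covariate shift, with fast rates under a margin condition \cite{mandal}, and optimal transport \cite{luong}. Wan et al.\ \cite{wan} treat risk functionals that are Lipschitz in the reward distribution function. The KL-robust value is not Lipschitz over all reward laws.

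Two features of our rate have precedents under direct sampling. First, Li \cite{li} characterizes the distribution-free sample complexity of estimating one worst-case expectation. For KL it is exponential in $\delta$ divided by the accuracy, so the logarithmic rate at $\omega=0$ is known for that problem. Aigner-Horev et al.\ \cite{pac} note the same amplification of rare events and leave the KL learning rates for classification open. Second, in tabular robust reinforcement learning, sample complexities inversely proportional to the smallest positive transition probability $p_\wedge$ are known \cite{shichi,lws}. Wang et al.\ \cite{wdbz} give an upper bound containing $\sqrt\delta/p_\wedge$ and a lower bound containing $\delta^2/p_\wedge$, up to logarithms. In the bandit problem we show that the analogue $\delta^2/\omega$ is attained, identify the logarithms, and describe the whole transition to $\omega=0$. We also allow continuous rewards and estimated propensities.

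Adding pseudo-observations is a classical device in distribution estimation. Our nuisance lower bound uses the structure-agnostic formulation of \cite{bkw,js} and a random-sign mixture in the style of \cite{robins}. The main new ingredients are the estimates on the KL dual in Appendix~\ref{app:dro}.

\section{Preliminaries}

We observe $N$ i.i.d.\ copies $(s_i,a_i,r_i)$ of $(S,A,R)$. The action $A$ lies in a finite set $\mA$ and is drawn from a behavior policy $\pi_0(\cdot\mid S)$. The potential rewards $R(a)$ lie in $[0,1]$, and $R=R(A)$. For a possibly randomized policy $\pi$ in a class $\Pi$, let $P_\pi$ be the law of the reward earned by following $\pi$.

We write $\|\cdot\|$ for the $L_2$ norm under the law of $(S,A,R)$. The letters $c,C$ denote positive universal constants that may change between lines, and $\lesssim$, $\asymp$ hide only such constants. We assume that $\Pi$ is pointwise measurable and that empirical optima over $\Pi$ are attained.

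\begin{assumption}\label{asm:cb}
The vector $(R(a))_{a\in\mA}$ is independent of $A$ given $S$, and $\pi_0(a\mid s)\ge\eta>0$ for all $s,a$.
\end{assumption}

\begin{assumption}\label{asm:tail}
For some $\omega_0,\omega_1\ge0$, we have $P_\pi([0,r])\ge\omega_0+\omega_1r$ for all $\pi\in\Pi$ and $r\in[0,1]$. We write $\omega=\omega_0+\omega_1$.
\end{assumption}

Assumption~\ref{asm:tail} always holds with $\omega=0$. The discrete condition of \cite{si,kmwz} implies it with $(\omega_0,\omega_1)=(\omega,0)$ once the smallest reward is normalized to $0$. Their continuous condition implies it with $(0,\omega)$. Ours concerns only the marginal lower tail.

\subsection{The Distributionally Robust Objective}

Fix $\delta>0$. For a law $P$ on $[0,1]$, KL duality \cite{hh,evar} states that
\begin{equation}\label{eq:dual}
\V(P):=\inf_{D_{KL}(Q\|P)\le\delta}\E_Q[R]=\sup_{\alpha>0}\phi_P(\alpha),
\qquad \phi_P(\alpha):=-\alpha\log W_P(\alpha)-\alpha\delta,
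\end{equation}
where $W_P(\alpha)=\E_P[e^{-R/\alpha}]$. The robust value and regret of a policy are
\[
\V(\pi)=\V(P_\pi),\qquad \Reg(\pi)=\sup_{\pi'\in\Pi}\V(\pi')-\V(\pi).
\]
This is the dual objective used in \cite{si,kmwz}. For randomized policies it lets the shift act on the policy's randomization too.

Our rates are expressed through one function and one number:
\begin{equation}\label{eq:qp}
q(x)=\frac{\delta}{\log(1+\delta/x)},\qquad
p=\omega_0+p_1,\quad\text{where } p_1=\frac{\omega_1}{\log(e+\delta/\omega_1)}.
\end{equation}
We set $q(0)=0$, and $p_1=0$ if $\omega_1=0$. Informally, $q(x)$ is the probability to which the adversary can inflate a rare event of probability $x$, and $p$ is the effective mass of the worst rewards. The function $q$ is increasing and concave, and
\begin{equation}\label{eq:qprime}
q'(x)\asymp1+\frac{\delta}{x\log^2(e+\delta/x)}
\end{equation}
by Lemma~\ref{lem:q}.

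\section{Smoothed Doubly Robust DROPL}\label{sec:alg}

\subsection{The Smoothing Approach}

The logarithm in \eqref{eq:dual} magnifies estimation error when $W_P(\alpha)$ is small. Earlier analyses exclude this by assumption. We instead estimate the value of the smoothed law
\[
P^\tau=(1-\tau)P+\tau\,\mathrm{Dirac}_0 ,
\]
for which $W_{P^\tau}\ge\tau$. The bias is at most $C\{q(p+\tau)-q(p)\}$, which for a suitable $\tau$ is no more than the statistical error.

We also rescale the regression target. With $c_\alpha=1-e^{-1/\alpha}$, let
\[
g_\alpha(r)=\frac{e^{-r/\alpha}-e^{-1/\alpha}}{c_\alpha}\in[0,1],\qquad
f_\alpha(s,a)=\E[g_\alpha(R)\mid S=s,A=a].
\]
Then $W_{P_\pi}(\alpha)=e^{-1/\alpha}+c_\alpha m(\pi,\alpha)$, where $m(\pi,\alpha)=\E_{P_\pi}[g_\alpha(R)]$. We use only the dual values in
\[
\mG=\{j/(J\delta):j=1,\dots,J\},\qquad J=\lceil\sqrt N\rceil .
\]

\subsection{Learning Algorithm}

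Split the sample into folds $\mathcal I_1,\dots,\mathcal I_K$. Given estimates $\wh\pi_0^{(k)}\in[\eta,1]$ and $\wh f^{(k)}_\alpha\in[0,1]$ fitted outside fold $k$, define
\begin{align*}
\wh m(\pi,\alpha)&=\frac1N\sum_{k}\sum_{i\in\mathcal I_k}\Big[\frac{\pi(a_i\mid s_i)}{\wh\pi_0^{(k)}(a_i\mid s_i)}\big(g_\alpha(r_i)-\wh f_\alpha^{(k)}(s_i,a_i)\big)+\sum_a\pi(a\mid s_i)\wh f^{(k)}_\alpha(s_i,a)\Big],\\
\wh W(\pi,\alpha)&=\tau+(1-\tau)\big(e^{-1/\alpha}+c_\alpha[\wh m(\pi,\alpha)]_0^1\big),\\
\wh\phi(\pi,\alpha)&=-\alpha\log\wh W(\pi,\alpha)-\alpha\delta,\qquad
\wh{\V}(\pi)=\max_{\alpha\in\mG}\wh\phi(\pi,\alpha),
\end{align*}
where $[\cdot]_0^1$ clips to $[0,1]$.

\begin{algorithm}[h]
\caption{Smoothed Doubly Robust DROPL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data, class $\Pi$, radius $\delta$, smoothing level $\tau\in[0,1/2]$.
\State Outside each fold $k$, fit $\wh\pi_0^{(k)}$ and $\wh f_\alpha^{(k)}$ for $\alpha\in\mG$.
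\State For each $\alpha\in\mG$, find $\pi_\alpha\in\arg\min_{\pi\in\Pi}\wh m(\pi,\alpha)$.
\State \textbf{Return} $\wh\pi=\pi_{\wh\alpha}$, where $\wh\alpha\in\arg\max_{\alpha\in\mG}\wh\phi(\pi_\alpha,\alpha)$.
\end{algorithmic}
\end{algorithm}

Line 3 is ordinary DR policy learning with loss $g_\alpha(R)$. Since $\wh\phi$ is nonincreasing in $\wh m$, the output is a global maximizer of $\wh{\V}$.

\subsection{Regret Bounds}

Fix $\beta\in(0,1/6)$. Let $d\ge1$ bound the pseudo-dimension of the class $\{(s,a)\mapsto\pi(a\mid s):\pi\in\Pi\}$. One can take $d=\max(1,64\kappa^2)$ by Lemma~\ref{lem:kappa}, so every class allowed in \cite{kmwz} is allowed here. For $z>0$, define
\[
\eps_z=\frac{\min\big\{\log|\Pi|,\ d\log\big(e|\mA|/\min(z,1)\big)\big\}+\log(1/\beta)}{\eta N}.
\]

\begin{definition}[Nuisance error]\label{def:b}
Let $\rho_\pi,\rho_f$ be numbers such that, with probability at least $1-\beta$, we have $\|\wh\pi_0^{(k)}-\pi_0\|\le\rho_\pi$ and $\|\wh f^{(k)}_\alpha-f_\alpha\|\le\rho_f$ for all $k$ and all $\alpha\in\mG$. With $\bar\eps=K(d+\log(N/\beta))/(\eta N)$, set
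\[
\xi_\pi=\max(\rho_\pi\eta^{-3/2},\sqrt{\bar\eps}),\qquad
\xi_f=\max(\rho_f\eta^{-1/2},\sqrt{\bar\eps}),\qquad b=\xi_\pi\xi_f .
\]
If $\pi_0$ is known, use $\wh\pi_0^{(k)}=\pi_0$ and $\wh f^{(k)}_\alpha=0$, and set $b=0$.
\end{definition}

At nonparametric rates, $b$ is the usual product $\rho_\pi\rho_f/\eta^2$. The maximum over $\alpha$ lies outside the norm, and the estimates need no regularity in $\alpha$. The following is our main result.

\begin{theorem}\label{thm:upper}
There are universal constants $C_0,C$ with the following property. Suppose Assumptions~\ref{asm:cb} and~\ref{asm:tail} hold, let $\delta>0$, and let $\tau\in[0,1/2]$ satisfy
\begin{equation}\label{eq:tau}
z_0\ge C_0(\eps_{z_0}+b),\qquad\text{where } z_0=\omega_0+\tau>0.
\end{equation}
Then, with probability at least $1-6\beta$,
\begin{equation}\label{eq:main}
\Reg(\wh\pi)\le2\sup_{\pi\in\Pi}|\wh{\V}(\pi)-\V(\pi)|
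\le C\Big\{\sqrt{\eps_1}+q\big(p+\sqrt{p\,\eps_{p+\tau}}+b+\tau\big)-q(p)\Big\}.
\end{equation}
If $\omega>0$, then on the same event the last expression may be replaced by the $\delta$-free bound
\begin{equation}\label{eq:free}
C\big\{\sqrt{\eps_\omega/\omega}+(b+\tau)/\omega\big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Any $\tau\ge C_0(\eps_\tau+b)$ satisfies \eqref{eq:tau}, so the algorithm need not know $\omega$. If $\tau=1/2$ fails \eqref{eq:tau}, then $\sqrt{\eps_1}+b\ge c$, and the regret bound in \eqref{eq:main} holds trivially. Concavity of $q$ and \eqref{eq:qprime} give the following explicit forms.

\begin{corollary}\label{cor:rates}
Let $\Pi$ be finite, $\eps=\log(|\Pi|/\beta)/(\eta N)$, $\tau=\min\{C_0(\eps+b),1/2\}$ and $L=\log(e+\delta/\omega)$. With probability at least $1-6\beta$,
\[
\Reg(\wh\pi)\lesssim
\begin{cases}
\big(1+\frac{\delta}{\sqrt\omega L^2}\big)\sqrt\eps+\big(1+\frac{\delta}{\omega L^2}\big)(\eps+b)&\text{if }\omega_0=\omega>0,\\[4pt]
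\big(1+\frac{\delta}{\sqrt\omega L^{3/2}}\big)\sqrt\eps+\big(1+\frac{\delta}{\omega L}\big)(\eps+b)&\text{if }\omega_1=\omega>0,\\[4pt]
\sqrt\eps+\delta/\log\big(1+\frac{\delta}{\eps+b}\big)&\text{in all cases.}
\end{cases}
\]
\end{corollary}

The factor $1/(\delta\underline W\eta)$ in \eqref{eq:old} is thus replaced by at most $(1+\delta/\sqrt\omega)/\sqrt\eta$, and $\alb$ disappears. In particular, radii $\delta\le\sqrt\omega$ cost only a constant factor in the leading term. Bound \eqref{eq:free} replaces the factor $1/(\omega\eta)$ of \cite{si} by $1/\sqrt{\omega\eta}$ at every radius. For infinite classes, $\log|\Pi|$ becomes $d\log(e|\mA|/z)$ with $z\ge p$, so no $\log N$ enters the leading term when $\omega>0$.

The nuisance term improves as well. An estimate of $\E[e^{-R/\alpha}\mid S,A]$ with error $\mathrm{Rate}_f$ on $\mG$ gives $\rho_f\le(1+1/\delta)\mathrm{Rate}_f$, because $c_\alpha\ge1/(1+\alpha)$. For $\delta\le1$, the coefficient $1/(\delta\underline W)$ in \eqref{eq:old} therefore becomes at most $C(1/\delta+1/\omega)$.

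\begin{remark}[When no bound on $b$ is known]\label{rem:tau}
If $b=o(N^{-1/2})$, then $\tau=N^{-1/2}$ satisfies \eqref{eq:tau} for large $N$. It gives $O(N^{-1/2})$ regret whenever $\omega>0$, with a larger coefficient. For discrete rewards, $\tau=0$ is allowed once $\omega\ge C_0(\eps_\omega+b)$.

Finally, suppose as in \cite{kmwz} that every $\phi_{P_\pi}$ has a maximizer in $[\alb,\infty)$. Take $\tau=0$ and delete the grid points below $\alb$. If the inequality in \eqref{eq:tau} holds for $z_0=\omega_0+\omega_1\min(\alb,1)$, then with probability at least $1-6\beta$,
\[
\Reg(\wh\pi)\lesssim\sqrt{\eps_1}+q'(p)\big(\sqrt{p\,\eps_p}+\eps_p+b\big).
\]
So under their assumptions the improvement holds for their own objective, clipped and restricted to the grid.
\end{remark}

\section{Minimax Lower Bounds}

A learner is a possibly randomized rule with output in $\Pi$. When $\pi_0$ is unknown, it receives the data together with nuisance estimates, about which it knows only the error bounds $\rho_\pi,\rho_f$.

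\begin{theorem}\label{thm:lower}
Let $\delta>0$, $\eta\le1/5$, $\omega_0,\omega_1\ge0$, and let $d,N$ be positive integers. Put $\eps=d/(\eta N)$ and $\zeta=e^{-2\delta}/12$, and suppose $\max(\omega,\eps)\le\zeta$. There is a class $\Pi$ of $2^d$ deterministic policies on three actions with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every learner, even one that knows $\pi_0$, there is an instance satisfying Assumptions~\ref{asm:cb} and~\ref{asm:tail} on which, with probability at least $1/7$,
\[
\Reg(\wh\pi)\ge c\big\{\sqrt\eps+q(p+\sqrt{p\eps}+\eps)-q(p)\big\}.
\]
\item Let $\sqrt\eps\le\xi_f\le\xi_\pi\le1$ and $b=\xi_\pi\xi_f\le\zeta$. If $\pi_0$ is unknown, then (i) holds with $b\,q'(p+b)$ added inside the braces. The instance comes with nonrandom nuisance estimates whose errors are at most $\rho_\pi=\eta^{3/2}\xi_\pi$ and, for every $\alpha>0$, $\rho_f=\eta^{1/2}\xi_f$.
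\end{enumerate}
If $\omega_1=0$, the instances can be chosen to satisfy the discrete reward condition of \cite{kmwz}. If $\omega_0=0$, they can be chosen to satisfy the continuous one.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Some exponential restriction on $\omega$ is needed, since every policy has value zero when $\omega_0\ge e^{-\delta}$.

Define the minimax regret as the infimum of the bounds that a learner can guarantee with probability $0.9$ on all instances, for the worst class of $2^d$ policies.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, suppose either that $\pi_0$ is known, or that $\sqrt{\bar\eps}\le\rho_f\eta^{-1/2}\le\rho_\pi\eta^{-3/2}\le1$ and $b\le p$. Then the minimax regret is, up to universal constants,
\[
\sqrt\eps+q\big(p+\sqrt{p\eps}+\eps+b\big)-q(p),
\]
and SDR$^2$OPL attains it without knowing $\omega_0$ or $\omega_1$.
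\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\beta=1/60$ and $\tau$ as in Corollary~\ref{cor:rates}. The map $x\mapsto q(p+x)-q(p)$ is concave and vanishes at $0$, hence is subadditive. For $0<b\le p$, Lemma~\ref{lem:q} gives $q(p+b)-q(p)\le bq'(p)\le2bq'(p+b)$. Now compare with Theorem~\ref{thm:lower}.
\end{proof}

For $b>p$, Lemma~\ref{lem:q} shows that the two nuisance terms differ by a factor of at most $2+2\log(1+\delta/b)$.

When $\omega=0$, $\pi_0$ is known and $|\mA|$ is bounded, the rate is also exact for classes of pseudo-dimension $d$. Indeed, $\tau=\eps_1^{3/4}$ satisfies \eqref{eq:tau} once $\eps_1\le c$. We have $q(\tau)\le\tau+\delta\le2\sqrt{\eps_1}$ if $\delta\le\sqrt{\eps_1}$, and $q(\tau)\le4\delta/\log(1/\eps_1)$ otherwise. Both theorems then give $\sqrt\eps+\delta/\log(1/\eps)$.

\section{Concluding Remarks}

The statistical cost of KL robustness is governed by how accurately the mass of the worst rewards can be estimated. A lower bound on the dual variable and a continuum of regressions are both unnecessary. Some control of the lower tail is needed for a uniform polynomial rate, but consistency holds without it.

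Several gaps remain. For infinite classes with $\omega>0$, the statistical terms in our bounds differ by up to $\sqrt{\log(e|\mA|/p)}$. The nuisance term is matched only within a logarithm when $b>p$, and the lower bound covers only the stated parameter ranges. We have not optimized constants or run experiments. We also make no claim to improve the asymptotic efficiency theorem of \cite{kmwz} for a single policy.

\appendix
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section{KL DRO Calculations}\label{app:dro}

\subsection{The Rate Function}

\begin{lemma}\label{lem:q}
The function $q$ is concave, $q'\ge1$, and \eqref{eq:qprime} holds. Moreover, for $x>0$ and $k\ge1$,
\[
q'(x)\le kq'(kx),\qquad q(x)\le x+\delta,\qquad q(x)\le\big(1+\log(1+\delta/x)\big)\,xq'(x).
\]
\end{lemma}

\begin{proof}
Put $y=\delta/x$ and $t=\log(1+y)$. Then
\[
q'(x)=\frac{y^2}{(1+y)\log^2(1+y)}=\Big(\frac{\sinh(t/2)}{t/2}\Big)^2,\qquad xq'(x)=\delta\,\frac{1-e^{-t}}{t^2}.
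\]
So $q'$ is at least $1$ and decreasing in $x$, while $xq'(x)$ is increasing in $x$. The ratio of the two sides of \eqref{eq:qprime} is a positive continuous function of $y$ that tends to $1$ at $0$ and at $\infty$. The last two inequalities are $t\ge y/(1+y)$ and $t/(1-e^{-t})\le1+t$.
\end{proof}

\subsection{Sensitivity of the Dual Objective}

Fix a law $P$ on $[0,1]$ and $\alpha>0$. Write $W=W_P(\alpha)$, $\phi=\phi_P$, and
\[
M=\frac1W,\quad \ell=1+\log M,\quad w=Me^{-R/\alpha},\quad D=\E_P[w\log w],\quad u=\frac{D}{M\ell},\quad B=\alpha c_\alpha M.
\]
Thus $w\le M$ is the density of the tilted law $Q$, and $D=D_{KL}(Q\|P)$. The quantity $B$ is the sensitivity of $\phi(\alpha)$ to $\E_P[g_\alpha(R)]$, and $u$ will bound the contribution of low rewards to the variance. Since $\E_Pw=1$, we have $D=\E_P\psi(w)$, where $\psi(x)=x\log x-x+1\ge0$.

From $1\le M\le e^{1/\alpha}$ we get $\alpha c_\alpha\le\min(\alpha,1)\le2/\ell$. Also $D\le\log M$. Hence
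\begin{equation}\label{eq:basic}
B\le\min(M,\ \alpha M,\ 2M/\ell),\qquad Mu\le1 .
\end{equation}
Differentiation in $\alpha$ gives
\begin{equation}\label{eq:deriv}
\phi'(\alpha)=D-\delta,\qquad \alpha D'(\alpha)=-\mathrm{Var}_Q(\log w).
\end{equation}

The next lemma replaces the lower bound on the dual variable. It shows that when $\alpha$ is much too small, the same quantity $u$ controls both the variance and the suboptimality of $\alpha$.

\begin{lemma}\label{lem:self}
(a) $\E_P[g_\alpha(R)^2]\le e^2W^2+3u$. (b) If $D>6\delta$, then $\V(P)-\phi(\alpha)\ge Bu/10$.
\end{lemma}

\begin{proof}
(a) If $x\le e^2$, then $x^2\le e^2x$. If $e^2<x\le M$, then $\psi(x)\ge\frac12x\log x$, so $x^2\le2\psi(x)M/\log M\le3\psi(x)M/\ell$. Hence $\E_Pw^2\le e^2+3MD/\ell$. Multiply by $W^2$ and use $g_\alpha(r)\le e^{-r/\alpha}$.

(b) For all real $t$,
\[
t-1+e^{-t}\ge\frac{t^2}{2+\max(t,0)}.
\]
For $t\le0$ this is Taylor's inequality. For $t\ge0$ it is equivalent to $t-2+(2+t)e^{-t}\ge0$, whose left side vanishes at $0$ and is nondecreasing. Taking $t=\log w$ and multiplying by $w$ gives $w\log^2w\le2\ell\,\psi(w)$. By \eqref{eq:deriv}, $-\alpha D'(\alpha)\le2\ell D$, and this holds at every $\alpha$.

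Since $\ell$ is nonincreasing in $\alpha$, the function $\gamma\mapsto\gamma^{2\ell(\alpha)}D(\gamma)$ is nondecreasing for $\gamma\ge\alpha$. So $D(\gamma)\ge D(\alpha)/e$ on $[\alpha,\alpha+\alpha/(2\ell)]$. Integrating $\phi'$ over this interval yields
\[
\V(P)-\phi(\alpha)\ge\frac{\alpha}{2\ell}\Big(\frac De-\frac D6\Big)\ge\frac{\alpha D}{10\ell}=\frac{\alpha Mu}{10}\ge\frac{Bu}{10}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sens}
Suppose $P([0,r])\ge\omega_0+\omega_1r$ on $[0,1]$, with $\omega>0$.
\begin{enumerate}[label=(\alph*)]
\item If $M\ge e^3$, then $\alpha\le1/3$ and $u\ge(\omega_0+\omega_1\alpha)/11$.
\item If $D\le6\delta$, then $B\{1+(u/p)^{3/4}\}\le Cq'(p)$.
\item For every $\alpha$, $B\{1+(u/\omega)^{3/4}\}\le C/\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound on $\alpha$ follows from $M\le e^{1/\alpha}$. On $\{R\le\alpha\}$ we have $w\ge M/e$, so $\psi(w)\ge(M/e)(\log M-2)\ge M\ell/(4e)$. This event has probability at least $\omega_0+\omega_1\alpha$, and $4e<11$.

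(b) Let $y=\delta/p$. By \eqref{eq:qprime}, each of $1$, $\sqrt y$, $y^{7/8}$ and $y/\log^2(e+y)$ is at most $Cq'(p)$.

We first show $B\le Cq'(p)$. This is clear if $M<e^3$ or $B\le\sqrt y$, so suppose neither holds. Part (a) gives $(\omega_0+\omega_1\alpha)M\ell\le66\delta$. Put $\lambda=\log(e+B)$, so that $1\le\lambda\le\ell$. By \eqref{eq:basic},
\[
\omega_0B\lambda^2\le132\delta,\qquad \omega_1B\lambda\le66\delta .
\]
If $\omega_1>0$, the second inequality gives $B\le66\delta/\omega_1$. Then $\lambda\le C\log(e+\delta/\omega_1)$, and so $p_1B\lambda^2\le C\delta$. Adding the two contributions gives $B\lambda^2\le Cy$. Since $B>\sqrt y$ implies $\lambda\ge\frac12\log(e+y)$, the claim follows.

Next, $Bu\le12\delta/\ell^2$ by \eqref{eq:basic}, so
\[
B(u/p)^{3/4}=B^{1/4}(Bu/p)^{3/4}\le B^{1/4}(12y/\ell^2)^{3/4}.
\]
If $B\le\sqrt y$, this is at most $Cy^{7/8}$. Otherwise $M\ge\max(1,\sqrt y)$, so $2\ell\ge\log(e+y)$. Then both $B$ and $y/\ell^2$ are at most $Cq'(p)$.

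(c) If $M<e^3$, then $B\le e^3/\omega$. Otherwise $B\le\alpha M\le\alpha/u\le11/\omega$ by (a). Conclude using $Bu\le1$ and $x^{3/4}\le1+x$.
\end{proof}

We apply this lemma to smoothed laws. If $P$ satisfies the tail bound with $(\omega_0,\omega_1)$ and $x\le1/2$, then $P^x$ satisfies it with $(x+\omega_0/2,\omega_1/2)$. The new values of $p$ and $\omega$ lie in $[(p+x)/4,\,p+x]$ and $[(\omega+x)/2,\,\omega+x]$. By Lemma~\ref{lem:q}, parts (b) and (c) therefore hold for $P^x$ with $p+x$ and $\omega+x$ in place of $p$ and $\omega$, whenever $\omega+x>0$. Part (a) gives $u\ge(x+\omega_0+\omega_1\alpha)/22$.

\subsection{Smoothing and Discretization Errors}

\begin{lemma}\label{lem:bias}
Suppose $P([0,r])\ge\omega_0+\omega_1r$ on $[0,1]$, and let $\tau\in[0,1/2]$. Then
\[
0\le\V(P)-\V(P^\tau)\le C\{q(p+\tau)-q(p)\}.
\]
If $\omega>0$, the difference is also at most $C\tau/\omega$.
\end{lemma}

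\begin{proof}
We have $W_{P^x}=W_P+x(1-W_P)$. Thus $F(x)=\V(P^x)$ is a supremum of continuous, convex, nonincreasing functions of $x$. It is therefore convex, nonincreasing and lower semicontinuous. In particular it is continuous at $0$, and $F(0)-F(\tau)=-\int_0^\tau F'$.

Let $x>0$ be a point of differentiability. If $F(x)=0$, then $F'(x)=0$ because $F\ge0$. Otherwise the supremum in \eqref{eq:dual} is attained, because $\phi_{P^x}(\alpha)\le\min\{\alpha\log(1/x),\,1-\alpha\delta\}$. At a maximizer $\alpha$, the quantities attached to $P^x$ satisfy $D=\delta$. The function $x'\mapsto\phi_{P^{x'}}(\alpha)$ touches $F$ from below at $x$, so
\[
-F'(x)=\frac{\alpha(1-W_P(\alpha))}{W_{P^x}(\alpha)}\le B\le C\min\Big\{q'(p+x),\frac1{\omega+x}\Big\}
\]
by Lemma~\ref{lem:sens}. Integrate over $x$.
\end{proof}

\begin{lemma}\label{lem:grid}
For every law $P$ on $[0,1]$, $\max_{\alpha\in\mG}\phi_P(\alpha)\ge\V(P)-1/J$.
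\end{lemma}

\begin{proof}
Since $\phi_P'\ge-\delta$, rounding $\alpha\le1/\delta$ up to $\mG$ loses at most $1/J$. For $\alpha>1/\delta$, we have $\phi_P(\alpha)<0\le\phi_P(1/(J\delta))+1/J$.
\end{proof}

\section{Proof of the Regret Bound}\label{app:upper}

Define the importance-weighted score and the oracle DR score by
\[
I_{\pi,\alpha}=\frac{\pi(A\mid S)}{\pi_0(A\mid S)}g_\alpha(R),\qquad
\Gamma_{\pi,\alpha}=I_{\pi,\alpha}-\E[I_{\pi,\alpha}\mid S,A]+\E[I_{\pi,\alpha}\mid S].
\]
Both have mean $m(\pi,\alpha)$. When $\pi_0$ is known and $\wh f=0$, set $\Gamma=I$ instead. With $\PP_N$ the sample average, let
\[
Z(\pi,\alpha)=(\PP_N-\E)\Gamma_{\pi,\alpha},\qquad v(\pi,\alpha)=\E_{P_\pi}[g_\alpha(R)^2].
\]
We use three concentration bounds, each uniform over $\Pi\times\mG$:
\begin{align}
|\wh m-m|&\le|Z|+Cb,\label{eq:c1}\\
|Z|&\le C(\sqrt{z\eps_z}+\eps_z)\{1+(v/z)^{3/4}\},\label{eq:c2}\\
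|Z|&\le C\big\{\sqrt{y\,\eps_1\log(e/y)}+\eps_1\log(e/y)\big\}\quad\text{for all }y\in(0,1]\text{ with }y\ge v.\label{eq:c3}
\end{align}
Lemmas~\ref{lem:oracle} and~\ref{lem:nuis} below show that \eqref{eq:c1} fails with probability at most $2\beta$. They also show that \eqref{eq:c3}, and \eqref{eq:c2} for any one fixed $z>0$, each fail with probability at most $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $z_1=p+\tau$ and $z_2=\omega+\tau$, so that $z_0\le z_1\le z_2\le2$. Work on the event where \eqref{eq:c1} and \eqref{eq:c3} hold and \eqref{eq:c2} holds for $z_0,z_1,z_2$. It has probability at least $1-6\beta$. Put $\Lambda(z)=\sqrt{z\eps_z}+\eps_z+b$. Since $\eps_z$ is nonincreasing in $z$, \eqref{eq:tau} implies
\begin{equation}\label{eq:small}
\eps_1+b\le2/C_0,\qquad \Lambda(z)\le2z/\sqrt{C_0}\quad\text{for }z\ge z_0 .
\end{equation}
The constants $C$ below do not depend on $C_0$, which we take sufficiently large.

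Fix $\pi\in\Pi$ and $\alpha\in\mG$. Let $\phi,W,M,\ell,D,u,B$ refer to the smoothed law $P_\pi^\tau$, and write $V^\tau=\V(P^\tau_\pi)$ and $E=|\wh m-m|$. Smoothing can only increase the mean of $g_\alpha^2$, because $g_\alpha(0)=1$. So Lemma~\ref{lem:self}(a) gives $v\le11\max(W^2,u)$. Also $|\wh W-W|\le c_\alpha E$, and $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. Hence
\begin{equation}\label{eq:lin}
ME\le1/2\quad\Longrightarrow\quad|\wh\phi-\phi|\le2BE .
\end{equation}

\emph{Step 1: error at a single dual value.} We claim that
\begin{equation}\label{eq:key}
|\wh\phi-\phi|\le\tfrac12(V^\tau-\phi)+C\mathcal E,\qquad
\mathcal E=\sqrt{\eps_1}+\min\{\Lambda(z_1)q'(z_1),\ \Lambda(z_2)/z_2\}.
\end{equation}

Suppose first that $M<e^3$. By \eqref{eq:c1} and \eqref{eq:c3} with $y=1$, we have $E\le C(\sqrt{\eps_1}+b)$. Then $ME\le1/2$ by \eqref{eq:small}. Since $B\le e^3$ and $b\le2\mathcal E$, the claim follows from \eqref{eq:lin}.

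Now suppose $M\ge e^3$. Lemma~\ref{lem:sens}(a) gives
\begin{equation}\label{eq:ulow}
u\ge z_0/22 .
\end{equation}
By \eqref{eq:c1}, $E\le E_1+E_2$, where
\[
E_1=|Z|\,\mathbf 1\{u\le W^2\},\qquad E_2=|Z|\,\mathbf 1\{u>W^2\}+Cb .
\]

To bound $E_1$, assume $u\le W^2$. Then \eqref{eq:tau} and \eqref{eq:ulow} give $W^2\ge\eps_1$, and hence $\ell\le\log(e/\eps_1)$. Apply \eqref{eq:c3} with $y=11W^2<1$. Since $\log(e/y)\le2\ell$ and $\eps_1\le W\sqrt{\eps_1}$, this gives $E_1\le CW\ell\sqrt{\eps_1}$. By \eqref{eq:basic} and \eqref{eq:small},
\[
BE_1\le C\sqrt{\eps_1},\qquad ME_1\le C\sqrt{\eps_1}\log(e/\eps_1)\le1/4 .
\]

To bound $E_2$, note that $v\le11u$ when $u>W^2$. So \eqref{eq:c2} gives
\begin{equation}\label{eq:E2}
E_2\le C\Lambda(z)\{1+(u/z)^{3/4}\}\qquad\text{for }z\in\{z_0,z_1,z_2\}.
\end{equation}
With $z=z_0$, \eqref{eq:small} and \eqref{eq:ulow} yield $E_2\le Cu/\sqrt{C_0}\le u/40$. Thus $ME_2\le1/40$, and \eqref{eq:lin} applies. There are two cases.
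\begin{itemize}
\item If $D>6\delta$, then $2BE_2\le Bu/20\le\frac12(V^\tau-\phi)$ by Lemma~\ref{lem:self}(b).
\item If $D\le6\delta$, then \eqref{eq:E2} at $z_1$ and Lemma~\ref{lem:sens}(b) give $BE_2\le C\Lambda(z_1)q'(z_1)$. Likewise, \eqref{eq:E2} at $z_2$ and Lemma~\ref{lem:sens}(c) give $BE_2\le C\Lambda(z_2)/z_2$.
\end{itemize}
This proves \eqref{eq:key}.

\emph{Step 2: maximizing over the grid.} By \eqref{eq:key}, $\wh\phi\le V^\tau+C\mathcal E$ at every grid point. At the grid point supplied by Lemma~\ref{lem:grid}, $\wh\phi\ge V^\tau-3/(2J)-C\mathcal E$. Since $1/J\le\sqrt{\eps_1}$, we obtain
\begin{equation}\label{eq:unif}
\sup_{\pi\in\Pi}|\wh{\V}(\pi)-\V(P_\pi^\tau)|\le C\mathcal E .
\end{equation}

\emph{Step 3: adding the smoothing bias.} Write $\Lambda=\Lambda(z_1)$, so that $\eps_{z_1}\le\Lambda\le z_1$. By Lemma~\ref{lem:q},
\[
\Lambda q'(z_1)\le2\Lambda q'(2z_1)\le2\{q(z_1+\Lambda)-q(z_1)\}.
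\]
Together with \eqref{eq:unif} and Lemma~\ref{lem:bias}, this bounds the uniform evaluation error by
\[
C\{\sqrt{\eps_1}+q(p+\tau+\Lambda)-q(p)\}.
\]
Now $\Lambda\le2\sqrt{z_1\eps_{z_1}}+b$. Moreover, $\sqrt{z_1\eps_{z_1}}$ is at most $\sqrt{2p\,\eps_{z_1}}$ if $p\ge\tau$, and at most $2\tau$ otherwise. So $\tau+\Lambda\le5(\sqrt{p\,\eps_{z_1}}+b+\tau)$, and concavity of $q$ gives the second inequality in \eqref{eq:main}. The first holds because $\wh\pi$ maximizes $\wh{\V}$.

For \eqref{eq:free}, use $\Lambda(z_2)/z_2\le2\sqrt{\eps_\omega/\omega}+b/\omega$, the inequality $\eps_1\le\eps_\omega/\omega$, and the second bound of Lemma~\ref{lem:bias}.
\end{proof}

\begin{proof}[Proof of the last claim in Remark~\ref{rem:tau}]
Step 1 uses $z_0$ only through the inequality in \eqref{eq:tau}, the bound $z_0\le2$, and \eqref{eq:ulow}. For $\alpha\ge\alb$, Lemma~\ref{lem:sens}(a) gives \eqref{eq:ulow} with the new $z_0$. A maximizer in $[\alb,\infty)$ is at most $1/\delta$, and rounding it up gives a retained grid point, so Step 2 is unchanged. The claim is \eqref{eq:unif} with $\tau=0$.
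\end{proof}

\subsection{Concentration Bounds}

We use three published facts. Let $\mF$ be a class with envelope $F\le U$ and $\sup_{f\in\mF}\|f\|\le\sigma$. For $n$ i.i.d.\ observations, put $T=\sup_{f\in\mF}|(\PP_n-\E)f|$.
\begin{enumerate}[label=(F\arabic*)]
\item A $[0,1]$-valued class of pseudo-dimension at most $d\ge1$ has $L_2(Q)$ covering number at most $(C/t)^{Cd}$ at radius $t\in(0,1]$, for every probability measure $Q$ \cite[Theorem 2.6.7]{vw}.
\item Suppose that, for all finitely supported $Q$ and all $t\in(0,1]$, the $L_2(Q)$ covering number of $\mF$ at radius $t\|F\|_{L_2(Q)}$ is at most $(A_0/t)^\nu$, where $A_0\ge e$ and $\nu\ge1$. If $\sigma\le\|F\|$, then $\E T\le C(\sigma\sqrt{H/n}+UH/n)$ with $H=\nu\log(A_0\|F\|/\sigma)$ \cite[Corollary 5.1]{cck}.
\item With probability at least $1-e^{-x}$, $T\le2\E T+C(\sigma\sqrt{x/n}+Ux/n)$ \cite{bousquet}.
\end{enumerate}
Two elementary observations accompany them. First, multiplying two classes as in (F1) by each other and by a fixed function $h$ gives a class that satisfies the covering condition of (F2) for any envelope $F\ge|h|$. To see this, cover both factors under the measure proportional to $F^2\,dQ$. Second, by Jensen's inequality, replacing each $f$ by $\E[f\mid S]$ or by $\E[f\mid S,A]$ does not increase $\E T$.

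\begin{lemma}\label{lem:oracle}
For each fixed $z>0$, \eqref{eq:c2} holds with probability at least $1-\beta$. So does \eqref{eq:c3}.
\end{lemma}

\begin{proof}
Let $H(y)=\min\{\log|\Pi|,\ d\log(e|\mA|/y)\}$. We first show that for $y\in(0,1]$ and $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:local}
\sup_{v(\pi,\alpha)\le y}|Z(\pi,\alpha)|\le C\Bigg\{\sqrt{\frac{y(H(y)+x)}{\eta N}}+\frac{H(y)+x}{\eta N}\Bigg\}.
\end{equation}
On this index set, $\|I_{\pi,\alpha}\|^2\le v/\eta\le y/\eta$. Hence $\|\Gamma_{\pi,\alpha}\|\le3\sqrt{y/\eta}$, and also $|\Gamma_{\pi,\alpha}|\le2/\eta$.

With $t=1/\alpha$, we have $g_\alpha(r)=(e^{t(1-r)}-1)/(e^t-1)$. This is nonincreasing in $t$, because $\partial_t\log(e^{t\gamma}-1)=\gamma/(1-e^{-t\gamma})$ increases in $\gamma$. So the functions $g_\alpha$ are pointwise ordered and have pseudo-dimension at most one.

Apply (F2) to the functions $I_{\pi,\alpha}$ with $\nu=Cd$, $\sigma^2=y/\eta$ and $F=\max\{1/\pi_0(A\mid S),\eta^{-1/2}\}$. Here $F\le1/\eta$ and $1/\eta\le\|F\|^2\le(|\mA|+1)/\eta$. The expected supremum for $\Gamma$ is at most three times that for $I$. Then (F3) gives \eqref{eq:local} with $d\log(e|\mA|/y)$ in place of $H(y)$.

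If $\Pi$ is finite, fix $\pi$ instead. Take $F=I_{\pi,\bar\alpha}$, where $\bar\alpha$ is the largest grid point with $v(\pi,\bar\alpha)\le y$; if there is none, there is nothing to bound. Now (F2) applies with $\nu=C$ and $\sigma=\|F\|\le\sqrt{y/\eta}$. Then (F3) and a union bound over $\Pi$ give \eqref{eq:local} with $\log|\Pi|$ in place of $H(y)$. The better of the two bounds is \eqref{eq:local}.

Let $x_j=\log(2^{j+1}/\beta)$ for $j\ge0$, so that $\sum_je^{-x_j}=\beta$. For \eqref{eq:c2}, apply \eqref{eq:local} with $x_j$ and $y_j=\min(2^jz,1)$. Since $H(y_j)+x_j\le(j+1)\eta N\eps_z$, the $j$th bound is at most $C2^{3j/4}(\sqrt{z\eps_z}+\eps_z)$. Use the smallest $j$ with $v\le2^jz$.

For \eqref{eq:c3}, take $y_j=2^{-j}$, for which $H(y_j)+x_j\le(j+1)\eta N\eps_1$. Use the $j$ with $y_{j+1}<y\le y_j$.
\end{proof}

\begin{lemma}\label{lem:nuis}
Inequality \eqref{eq:c1} holds with probability at least $1-2\beta$.
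\end{lemma}

\begin{proof}
If $\pi_0$ is known, then $\wh m-m=Z$. Otherwise fix $\alpha\in\mG$ and a fold of size $n_k$, and condition on the other folds. The estimated score minus $\Gamma_{\pi,\alpha}$ equals $\pi h_1-\pi h_2+\E[\pi h_2\mid S]$, where
\[
h_1=\Big(\frac1{\wh\pi_0}-\frac1{\pi_0}\Big)(g_\alpha-\wh f_\alpha),\qquad h_2=\frac{\wh f_\alpha-f_\alpha}{\pi_0}.
\]
Both functions are bounded by $1/\eta$. When the error bounds of Definition~\ref{def:b} hold for this fold, $\|h_1\|\le\xi_\pi/\sqrt\eta$ and $\|h_2\|\le\xi_f/\sqrt\eta$. The mean of the difference is
\[
\E\big[\pi\,(1/\wh\pi_0-1/\pi_0)(f_\alpha-\wh f_\alpha)\big],
\]
which has absolute value at most $\rho_\pi\rho_f/\eta^2\le b$ by Cauchy--Schwarz.

Apply (F2) to $\{\pi h_i:\pi\in\Pi\}$ with $F=|h_i|$ and $\sigma=\|h_i\|$. Then apply (F3) to the difference with $x=\log(KJ/\beta)\le2\log(N/\beta)$. Uniformly in $\pi$, the centered fold average is at most
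\[
C\Big\{(\xi_\pi+\xi_f)\sqrt{\frac{d+x}{\eta n_k}}+\frac{d+x}{\eta n_k}\Big\}.
\]
Take a union bound over folds and grid points, and average with weights $n_k/N$. The result is at most $C\{(\xi_\pi+\xi_f)\sqrt{\bar\eps}+\bar\eps\}\le Cb$.
\end{proof}

\subsection{From Hamming Entropy to Pseudo-dimension}

The Hamming distance between two policies on a list of states is the fraction of the list on which their action distributions differ. Let $\mathcal N(t)$ be the largest covering number of $\Pi$ at radius $t$ over all finite lists. The complexity used in \cite{kmwz} is $\kappa=\int_0^1\sqrt{\log\mathcal N(t^2)}\,dt$.

\begin{lemma}\label{lem:kappa}
The pseudo-dimension of $\Pi$ is at most $64\kappa^2$.
\end{lemma}

\begin{proof}
Suppose $n$ pairs $(s_i,a_i)$ are pseudo-shattered. By Hoeffding's inequality and greedy packing, there are at least $e^{n/8}$ sign patterns that differ pairwise in more than $n/4$ places. The policies realizing them have pairwise Hamming distance above $1/4$ on $(s_i)$. So $\mathcal N(1/8)\ge e^{n/8}$, and $\kappa\ge8^{-1/2}\sqrt{n/8}$.
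\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

All instances are built from the laws
\[
G_x=x\,\mathrm{Dirac}_0+\omega_1\,\mathrm{Unif}[0,1]+(1-x-\omega_1)\,\mathrm{Dirac}_1 .
\]
They are affine in $x$ and satisfy the tail bound whenever $x\ge\omega_0$. Also, $\int g_\alpha\,dG_{x'}-\int g_\alpha\,dG_x=x'-x$ for every $\alpha$.

\begin{lemma}\label{lem:G}
If $0\le x'\le x''$ and $x''+\omega_1\le3\zeta=e^{-2\delta}/4$, then
\[
\V(G_{x'})-\V(G_{x''})\ge c\{q(x''+p_1)-q(x'+p_1)\}.
\]
\end{lemma}

\begin{proof}
Fix $x\in(0,x'')$ and use the notation of Appendix~\ref{app:dro} for $G_x$. We have $D\to\log(1/x)>\delta$ as $\alpha\to0$, and $D\to0$ as $\alpha\to\infty$. So the dual has a maximizer $\alpha=1/t$, at which $D=\delta$. As in Lemma~\ref{lem:bias}, $x\mapsto\V(G_x)$ is convex and nonincreasing. Since $\partial_xW=c_\alpha$, its derivative is $-B$ almost everywhere. It suffices to show that $B\ge cq'(x+p_1)$.

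Data processing for the event $\{R<1\}$ gives
\[
\delta\ge Q(R<1)\log\frac1{x+\omega_1}-\log2 ,
\]
so $Q(R<1)\le1/2$. Hence $Me^{-t}\ge Q(R=1)\ge1/2$. It follows that $B\ge H/2$, where $H=(e^t-1)/t\ge e^{t/2}$.

Since $w\le e^{t(1-R)}$, we have $w\log w\le t(1-R)e^{t(1-R)}$. Taking expectations gives $\delta\le(xt+\omega_1)e^t$. Put $\lambda=1+2\log H\ge1+t$. Then $e^t=1+tH\le\lambda H$, and so
\[
\delta\le xH\lambda^2+\omega_1H\lambda .
\]
One of the two terms is at least $\delta/2$. If it is the second, then $\log(e+\delta/\omega_1)\le C\lambda$, so $\omega_1\le Cp_1\lambda$. In both cases $y:=\delta/(x+p_1)\le CH\lambda^2$.

Either $H\ge y$ or $\lambda\le3\log(e+y)$, so $H\ge cy/\log^2(e+y)$. Together with $H\ge1$ and \eqref{eq:qprime}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S=(X,U)$ be uniform on $\{1,\dots,d\}\times[0,1]$, and let $\mA=\{0,1,2\}$. Let $\Pi$ consist of the policies $\pi_\theta(S)=\theta_X$ for $\theta\in\{1,2\}^d$. We prove each term of the bound on a separate family of instances. Choosing the family with the largest term loses a factor of at most three.

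\emph{The statistical terms.} Let $\pi_0=(1-4\eta,2\eta,2\eta)$. Take $x\in\{p,\zeta\}$, so that $\omega_0\le x\le\zeta$, and put $h=\max(\sqrt{\eps x},\eps)/32$. In instance $\theta$, action $3-\theta_X$ has reward law $G_{x+h}$, and the other two actions have law $G_x$. A policy that disagrees with $\theta$ on a fraction $k$ of the coordinates has reward law $G_{x+kh}$. Note that $x+h+\omega_1\le3\zeta$.

With $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, we have
\[
\mathsf H^2(G_x,G_{x+h})\le\frac{h^2}{x+h}+\frac{h^2}{1-x-\omega_1}\le\frac{2h^2}{x+h}\le\frac\eps{16}.
\]
Changing one coordinate of $\theta$ changes the reward law only on an event of probability $4\eta/d$. The two sample laws therefore have squared Hellinger distance at most $N(4\eta/d)\eps/16=1/4$, and total variation distance at most $1/2$.

Assouad's lemma \cite[Theorem 2.12]{tsy} states that if neighboring instances are within total variation $\gamma$, then $\E k\ge(1-\gamma)/2$ in some instance. So for some $\theta$ we have $\E k\ge1/4$, and hence $\PP(k\ge1/8)\ge1/7$. On that event, Lemma~\ref{lem:G} gives
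\[
\Reg(\wh\pi)\ge c\int_0^{h/8}q'(x+p_1+t)\,dt .
\]

For $x=p$, Lemma~\ref{lem:q} gives $q'(x+p_1+t)\ge q'(2p+2t)\ge q'(p+t)/2$. By concavity, the regret is at least $c\{q(p+\sqrt{p\eps}+\eps)-q(p)\}$.

For $x=\zeta$, the regret is at least $c\sqrt{\eps\zeta}\,q'(\zeta)$. If $\delta\le1$, then $\zeta\ge c$ and $q'(\zeta)\ge1$. If $\delta>1$, then $q'(\zeta)\ge c\sqrt{\delta/\zeta}\ge c/\sqrt\zeta$ by \eqref{eq:qprime}. In both cases the regret is at least $c\sqrt\eps$. This proves (i).

These instances are also available in (ii). Supply $\wh\pi_0=\pi_0$ and $\wh f_\alpha=\int g_\alpha\,dG_x$, which do not depend on $\theta$. Then $\|\wh f_\alpha-f_\alpha\|=\sqrt{2\eta}\,h\le\sqrt{\eta\eps}\le\rho_f$.

\emph{The nuisance term.} Put $\mu=\xi_\pi^2/4$, $\gamma=\xi_f/(4\xi_\pi)\le1/4$ and $\chi=\mathbf 1\{U\le\mu\}$. Divide $[0,\mu]$ into $2N^2$ equal blocks, and attach a sign $\sigma_j$ to block $j$. Let $\sigma(U)$ equal $\sigma_j$ on the first half of block $j$, $-\sigma_j$ on its second half, and $0$ outside $[0,\mu]$. For $\vartheta\in\{1,2\}$, define an instance by
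\[
\begin{array}{c|c|c}
\text{action}&\text{propensity}&\text{reward law}\\\hline
\vartheta&\eta(2+\sigma)&G_{\omega_0+\gamma\chi(1+\sigma)}\\
3-\vartheta&\eta(2-\sigma)&G_{\omega_0+3\gamma\chi/2}\\
0&1-4\eta&G_{\omega_0+3\gamma\chi/2}
\end{array}
\]
These are valid laws, since $\omega+2\gamma<1$. Supply $\wh\pi_0=(1-4\eta,2\eta,2\eta)$ and $\wh f_\alpha=\int g_\alpha\,dG_{\omega_0+3\gamma\chi/2}$. For every $\vartheta$ and every choice of signs,
\[
\|\wh\pi_0-\pi_0\|^2=4\mu\eta^3=\rho_\pi^2,\qquad
\|\wh f_\alpha-f_\alpha\|^2=\tfrac32\mu\eta\gamma^2\le\rho_f^2 .
\]

Now draw the signs independently and uniformly. On $\{\chi=1\}$,
\[
\E_\sigma[\eta(2\pm\sigma)]=2\eta,\qquad \E_\sigma[\eta(2+\sigma)\gamma(1+\sigma)]=2\eta\cdot\tfrac32\gamma .
\]
Because $G_x$ is affine in $x$, the sign-averaged law of $(A,R)$ given $S$ does not depend on $\vartheta$. With probability at least $1/2$, no two sampled states lie in the same block. Given such states, the observations are independent under the mixture. The two mixtures are therefore within total variation $1/2$.

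Let $k_\vartheta$ be the fraction of coordinates on which $\wh\pi$ does not play $\vartheta$. Since $k_1+k_2=1$, there are a value of $\vartheta$ and a choice of signs for which $\PP(k_\vartheta\ge1/2)\ge1/4$. In that instance, $\wh\pi$ has reward law $G_{\omega_0+h(1+k_\vartheta/2)}$, where now $h=\mu\gamma=b/16$. The best policy has law $G_{\omega_0+h}$. When $k_\vartheta\ge1/2$, Lemma~\ref{lem:G} gives
\[
\Reg(\wh\pi)\ge c\{q(p+5h/4)-q(p+h)\}\ge c\,b\,q'(p+b).
\]
This proves (ii).

\emph{The reward conditions of \cite{kmwz}.} If $\omega_1=0$, every conditional reward law above is supported on $\{0,1\}$, with both masses at least $\omega$.

If $\omega_0=0$, replace the rewards $0$ and $1$ by independent uniform draws from $[0,\iota]$ and $[1-\iota,1]$. The conditional densities are then at least $\omega$ on $[0,1]$. This is a fixed randomization of the data, so it cannot increase any total variation distance. It changes each robust value by at most $\iota$, by \eqref{eq:dual}. Define $\wh f_\alpha$ from the modified laws in the same way as before. Its error is multiplied by a number in $[0,1]$, so the error bounds still hold. Taking $\iota$ small enough preserves all the lower bounds with $c/2$ in place of $c$.
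\end{proof}

\end{document}
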